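# Supremum norm contraction of Bayesian spline regression under localized shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonicity and convexity are often imposed in Bayesian regression by truncating a Gaussian prior on B-spline coefficients. Truncation pushes the posterior away from the boundary of the constraint set. This paper determines the worst-case order of that displacement in the supremum norm. We consider Gaussian regression on an interval, splines of any order $k\ge2$, prior precision matrices with bounded row sums, and combinations of $L$ localized sign constraints on the coefficients of two consecutive derivatives. Suppose that the knots are given, with $m$ coefficients and minimal spacing $h$, and that the design is sufficiently dense and regular on each knot interval. We prove that, for every response vector, the posterior mean and the bulk of the posterior lie uniformly within $C\sigma\{L\log m/(nh)\}^{1/2}$ of the posterior mode.

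For random designs with a continuous positive density, this yields a supremum norm oracle inequality for the posterior given the knots. With equally spaced knots, whose number may be selected by Lepski's rule, the rate is $(\log n/n)^{\alpha/(2\alpha+1)}$ under localized monotonicity and convexity restrictions for Hölder smoothness $\alpha\le2$. The range extends to $\alpha\le3$ for increasing quadratic splines and to $\alpha\le4$ for convex cubic splines. Flat and linear pieces are allowed.

The order of the displacement is attained. For a constant regression function, uniform design, known variance and polynomially many equally spaced knots, the rescaled monotone posterior converges to the normal quantile function. Its credible bands have coverage tending to zero after any fixed inflation.

*Keywords:* Bayesian regression, Localized shape constraints, B-splines, Supremum norm, Credible bands, Total positivity.

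## 1. Introduction

Regression splines turn a qualitative assumption on a curve into linear inequalities on finitely many coefficients [20, 16]. A Bayesian analysis can then restrict the prior to the coefficients that satisfy these inequalities [17, 1]. Khadraoui [11] constructs truncated Gaussian priors which combine monotonicity, unimodality and concavity on different intervals through the control polygon. He studies Kullback-Leibler and Hellinger consistency and leaves rates of convergence aside. Since the constraints are local, it is natural to ask how accurate the posterior is at every point, and this calls for the supremum norm.

For integrated losses, rates can be derived from prior mass and testing arguments, as in [23]. Supremum norm rates need other tools [6], and for unconstrained spline priors they were obtained in [28] by conjugacy. Truncation removes the explicit formulas on which that analysis rests. For monotone densities, supremum norm consistency is proved in [21]. Finer local results are available when an unconstrained posterior is projected on the constraint set [15, 7], but the projected law is not the posterior of the truncated prior.

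On the frequentist side, Lipschitz bounds in the supremum norm for constrained least squares splines are given in [26, 27, 12]. The last paper uses Shadrin's theorem on the spline projector [22, 25]. Such bounds locate the posterior mode, but they do not locate the posterior. To see this, restrict the standard normal law on $\mathbb R^m$ to the cone
$$\{\beta\ge0:\ \beta_1\ge\beta_2+\dots+\beta_m\}.$$
The mode is zero, while $|\beta|^2$ is $\chi^2_m$ and $2\beta_1^2\ge|\beta|^2$. One coordinate is thus displaced by a multiple of $\sqrt m$ standard deviations. A shift of mass away from the boundary does occur for the truncated priors used in shape constrained regression. It is analyzed in [30], where it is related to the bias observed on flat parts of the curve.

Our first goal is to show that, for the cones of [11], the displacement never exceeds a multiple of $\sqrt{\log m}$ standard deviations, whatever the responses. As a result, the posterior of the truncated prior attains the classical supremum norm rates, with no assumption that the constraints hold strictly. To our knowledge, this was not known even for a single monotonicity constraint. Our second goal is to show that this displacement does occur, and that it can invalidate credible sets.

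The proof starts from the observation that the posterior mean satisfies the Karush-Kuhn-Tucker conditions of the mode, except that each complementarity product is at most $\sigma^2/n$ instead of zero. We then represent the effect of these errors as an average over the faces of the cone. On every face, the effect of one constraint decays with the distance to that constraint.

Section 2 fixes the notation and Section 3 describes the prior. The results are stated in Section 4 and proved in Section 5. Section 6 discusses their scope.

## 2. Notations and preliminaries

Fix $k\ge2$ and knots
$$t_1=\dots=t_k=0<t_{k+1}<\dots<t_m<1=t_{m+1}=\dots=t_{m+k}.$$
The knot intervals are $[t_j,t_{j+1})$, $k\le j\le m$, the last one being closed. Their smallest length is $h=h(t)$. Let $B_{j,p}$ be the B-splines of order $p$, let $B_j=B_{j,k}$, and let $S$ be the span of $B_1,\dots,B_m$; see [8]. The control polygon of $s=\sum\beta_jB_j$ has vertices $(t_j^*,\beta_j)$, where $t_j^*=(t_{j+1}+\dots+t_{j+k-1})/(k-1)$.

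Define linear functionals $d_{rj}$ on $S$ by
$$s^{(r)}=\sum_{j=r+1}^m d_{rj}(s)B_{j,k-r}\quad(1\le r<k),\qquad d_{kj}=d_{k-1,j}-d_{k-1,j-1}.$$
In all cases $d_{r+1,j}$ is a positive multiple of $d_{rj}-d_{r,j-1}$. The $d_{1j}$ are the slopes of the control polygon, and the signs of the $d_{2j}$ describe its convexity.

**Definition 1.** *A localized constraint of order $r$ requires $d_{rj}\ge0$ for all $j$ in an interval of indices, or $d_{rj}\le0$ for all such $j$. A cone $\mathcal C\subset S$ is admissible if it has nonempty interior and is defined by at most $L$ localized constraints, whose orders belong to $\{r,r+1\}$ for some $1\le r<k$.*

We take $L\ge1$. The case $r=1$ covers combinations of increasing, decreasing, convex and concave stretches of the control polygon. These stretches may overlap. Unimodality with a given modal vertex counts as two constraints.

A matrix is *totally positive* (TP) if all its minors are nonnegative. A sequence of functions $(g_l)$ is TP if $(g_l(x_b))$ is TP whenever $x_1<x_2<\cdots$. We use the following facts [19].

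- **(T1)** Products of TP matrices are TP, also when the inner sum is replaced by an integral.
- **(T2)** If a TP matrix has inverse $(a_{ij})$, then $((-1)^{i+j}a_{ij})$ is TP.
- **(T3)** The determinant of a TP matrix is at most the product of its diagonal entries.
- **(T4)** A square TP matrix is a limit of nonsingular TP matrices. Each of these is a product of nonsingular nonnegative bidiagonal matrices.

We also use two facts from [5]. Marginals of log-concave densities are log-concave (Prékopa's theorem). If a density on a convex subset of a Euclidean space is proportional to $e^{-U}$ with $\nabla^2U\ge\lambda I$, then every linear functional of norm one has variance at most $1/\lambda$ (the Brascamp-Lieb inequality).

## 3. The constrained prior

The model is $y_i\mid f,\sigma^2\sim N(f(x_i),\sigma^2)$, independently for $i=1,\dots,n$, with $f=\sum\beta_jB_j$. Given an admissible cone $\mathcal C$, the prior is
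$$\pi(\beta\mid\sigma^2,t)\propto\sigma^{-m}\exp\Big(-\frac{\beta'\Omega\beta}{2\sigma^2}\Big)\mathbf 1_{\mathcal C}(f),\qquad \max_i\sum_j|\Omega_{ij}|\le\omega, \tag{3.1}$$
where $\Omega$ is positive definite. The omitted constant does not depend on $\sigma$, because $\mathcal C$ is a cone.

The monotone, unimodal and concave priors of [11], completed by independent $N(0,\tau^2\sigma^2)$ laws for the unconstrained coefficients, have this form. There $\Omega=T'T/\tau^2$ for a banded matrix $T$ with bounded entries.

Let $Q_n$ be the empirical measure of the design, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Vectors of $\mathbb R^n$ are treated as functions on the design. We write $P_{\mathcal C}y$ for the least squares fit of $y$ in $\mathcal C$, and similarly $P_V$ for a subspace $V\subset S$.

Fix a continuous positive density $w$ on $[0,1]$. The design is called *regular* for $t$ if
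$$\Big|Q_n(I)-\int_Iw\Big|\le\eta|J|\quad\text{for every knot interval $J$ and every interval $I\subset J$}. \tag{3.2}$$
Here $\eta=\eta(k,w)>0$ is the constant chosen in the proof of Lemma 5. No bound is placed on the ratios of the knot spacings. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $k$ and $w$.

## 4. Supremum norm behaviour of the posterior

### 4.1. Distance to the posterior mode

Let $\tilde f$ be the posterior mode given $(\sigma^2,t)$, which does not depend on $\sigma$. Let $\bar f$ be the posterior mean given $(\sigma^2,t)$. The main result involves no true regression function.

**Theorem 1.** *There are constants $C_0$ and $C$, depending only on $k$ and $w$, with the following property. Suppose that the design is regular for $t$, that $\mathcal C$ is admissible, and that $nh\ge C_0\omega$. Then, under the prior (3.1), for every $y\in\mathbb R^n$, $\sigma>0$ and $z\ge0$,*
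$$\|\bar f-\tilde f\|_\infty\le C\sigma\sqrt{\frac{L\log m}{nh}} \tag{4.1}$$
*and*
$$\Pi\Big(\|f-\tilde f\|_\infty>C\sigma\sqrt{\frac{L\log m+z}{nh}}\ \Big|\ y,\sigma^2,t\Big)\le e^{-z}. \tag{4.2}$$

### 4.2. Rates of contraction

Assume now that the $x_i$ are i.i.d. with density $w$ and that $y_i=f_0(x_i)+\varepsilon_i$. The errors are i.i.d. $N(0,\sigma_0^2)$ and independent of the design, and $\|f_0\|_\infty\le M_0$. The function $f_0$ need not satisfy the constraints. Put
$$\hat f=P_{\mathcal C}y,\qquad f^*=P_{\mathcal C}f_0.$$

**Theorem 2.** *Let $\sigma^2$ be fixed or have an inverse gamma prior independent of $t$. There are constants $c_0$ and $M$ such that, for large $n$, the following holds with probability at least $1-Mn^{-2}$. Simultaneously for all $t$ with $h(t)\ge c_0\log n/n$, all admissible cones and all priors (3.1),*
$$\Pi\Big(\|f-f^*\|_\infty>M\sqrt{\frac{\log n}{nh}}\ \Big|\ y,t\Big)\le\frac1n,\qquad \|f^*-f_0\|_\infty\le C\inf_{g\in\mathcal C}\|g-f_0\|_\infty .$$
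*The posterior mean given $t$, the mode $\tilde f$ and the fit $\hat f$ also lie within $M\{\log n/(nh)\}^{1/2}$ of $f^*$. The constants depend only on $k,w,L,\omega,\sigma_0,M_0$ and the prior of $\sigma^2$.*

Since the bound holds for all these $t$ at once, the knots may be chosen from the data or drawn from their own posterior.

For equally spaced knots of mesh $1/\nu$, write $\mathcal C_\nu$ for the cone and $\hat f_\nu$ for the fit, and let $v(\nu)=(\nu\log n/n)^{1/2}$. Among the powers of two not exceeding $n/(c_0\log n)$, define
$$\hat\nu=\min\{\nu:\ \|\hat f_\nu-\hat f_{\nu'}\|_\infty\le Kv(\nu')\text{ for all }\nu'\ge\nu\}.$$
This is Lepski's rule [14]. A Bayesian version for unconstrained splines is studied in [29].

**Corollary 1.** *In the setting of Theorem 2, suppose that the cones $\mathcal C_\nu$ are admissible and that*
$$\inf_{g\in\mathcal C_\nu}\|g-f_0\|_\infty\le A\nu^{-\alpha}\quad\text{for all }\nu. \tag{4.3}$$
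*Take either $\nu\asymp(n/\log n)^{1/(2\alpha+1)}$, or $\nu=\hat\nu$ with $K$ larger than a constant depending only on $k,w,\sigma_0$. Then, for some $M'$,*
$$\Pi\Big(\|f-f_0\|_\infty>M'(\log n/n)^{\alpha/(2\alpha+1)}\ \Big|\ y,\nu\Big)\to0\quad\text{almost surely}.$$
*Condition (4.3) holds for $f_0$ in the Hölder space $C^\alpha[0,1]$ in each of the following cases.*

*(a) $\alpha\le2$ and $k\ge2$. The function $f_0$ satisfies finitely many monotonicity, convexity or concavity restrictions on given intervals, and $\mathcal C_\nu$ imposes each restriction on the control points whose abscissae lie in its interval.*

*(b) $\alpha\le3$ and $k=3$. The function $f_0$ is nondecreasing, and $\mathcal C_\nu$ consists of the nondecreasing control polygons.*

*(c) $\alpha\le4$ and $k=4$. The function $f_0$ is convex, and $\mathcal C_\nu$ consists of the convex control polygons.*

This is the minimax rate over Hölder balls [24]. For $1<\alpha\le2$ it remains minimax under convexity [13].

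In [11], a restriction is imposed on every B-spline whose support meets the interval. Case (a) extends to that convention, for all large $\nu$, when $f_0$ satisfies each restriction on a neighbourhood of its interval in $[0,1]$.

### 4.3. Sharpness and credible bands

Fix $\gamma\in(0,1)$ and let $\zeta_n$ be the posterior $(1-\gamma)$-quantile of $\|f-\bar f\|_\infty$. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *In the setting of Theorem 2, let $w=1$, let $f_0$ be constant and fix $\sigma=\sigma_0$. Let $\mathcal C_\nu$ consist of the nondecreasing control polygons, where $n^a\le\nu\le n^{1-a}$ for some $a\in(0,1/2]$. Put $\delta_n=\sigma_0\sqrt{\nu/n}$.*

*(i) For all $x\in(0,1)$ and $\epsilon>0$,*
$$\Pi\Big(\Big|\frac{f(x)-f_0(x)}{\delta_n}-\Phi^{-1}(x)\Big|>\epsilon\ \Big|\ y\Big)\to0\quad\text{almost surely}.$$

*(ii) There are positive constants $c_1,C_1$ such that, almost surely for large $n$,*
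$$\|\bar f-f_0\|_\infty\ge c_1\delta_n\sqrt{\log\nu},\qquad \zeta_n\le C_1\delta_n\sqrt{\log\log\nu}.$$

*Consequently, equal-tailed credible intervals for $f(x)$ have coverage tending to zero for every $x\in(0,1)\setminus\{1/2\}$. So does the band $\bar f\pm M_n\zeta_n$ whenever $M_n=o(\sqrt{\log\nu/\log\log\nu})$.*

This failure occurs although $f_0$ belongs to the model. Without truncation, a large constant inflation gives coverage tending to one [28].

The proof also applies to $y=0$, for which $\tilde f=0$. Hence the factor $\sqrt{\log m}$ in (4.1) cannot be reduced.

## 5. Auxiliary results and proofs

Sections 5.1 and 5.2 bound the dual basis on each face of an admissible cone. For the whole space $S$ with Lebesgue measure, these bounds are due to Shadrin [22] and to Passenbrunner and Shadrin [18]. We need them on every face, and we prove them in full. Section 5.3 contains the estimate that passes from the mode to the mean.

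### 5.1. A basis for each face

For a nonnegative function $g$ with positive integral, let $F[g](x)=\int_0^xg\big/\int_0^1g$. The *integrated sequence* of $(g_1,\dots,g_q)$ is
$$G_l=F[g_l]-F[g_{l+1}],\qquad 0\le l\le q,$$
with the conventions $F[g_0]=1$ and $F[g_{q+1}]=0$. We call $g_l$ and $g_{l+1}$, when they exist, the *parents* of $G_l$. Note that
$$\sum_{l=0}^qc_lG_l=c_0+\sum_{l=1}^q(c_l-c_{l-1})F[g_l]. \tag{5.1}$$
This recursion is a known way of constructing generalized B-splines [4].

**Lemma 1.** *The integrated sequence of a TP sequence is TP.*

*Proof.* Assume $q\ge1$. Include the evaluation points in a grid $0=z_0<\dots<z_N=1$ with $N\ge q$. Repeating $g_q$ only adds zero functions to the integrated sequence, so we may take $q=N$.

The matrix $P_{lb}=F[g_l](z_b)-F[g_l](z_{b-1})$ is stochastic, and it is TP by (T1). By (5.1), the matrix $(G_l(z_b))$ represents the map $P^\sharp:c\mapsto v$ defined by $v_0=c_0$ and $\Delta v=P'\Delta c$, where $\Delta$ takes successive differences. This map is continuous in $P$, and $(P_1P_2)^\sharp=P_2^\sharp P_1^\sharp$.

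Apply (T4), and insert positive diagonal matrices to make the approximating matrices and their factors stochastic. It then suffices to treat a stochastic bidiagonal $P$. In that case, either every $v_b$ is a convex combination of $c_{b-1},c_b$, or every $v_b$ is a convex combination of $c_b,c_{b+1}$. Thus $P^\sharp$ is nonnegative and bidiagonal, hence TP. □

A *tower* is built as follows. Level 1 consists of the indicators of a partition of $[0,1]$ into intervals, called *cells*. For $1\le p<k$, delete some members of level $p$, and let level $p+1$ be the integrated sequence of those that remain. Without deletions this produces the B-splines. Each level is TP, is linearly independent and sums to one. Members of level $p$ have degree less than $p$ on each cell.

Let $E(\mathbf 1_J)$ be the closure of $J$. Let $E(G_l)$ be the convex hull of $E(g_l)\cup E(g_{l+1})$, with $E(g_0)=\{0\}$ and $E(g_{q+1})=\{1\}$. Induction gives the following properties.

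- Each member $G$ vanishes outside $E(G)$.
- Along a level, both endpoints of $E(G)$ are nondecreasing, and these intervals cover $[0,1]$.
- A cell lies in at most $p$ intervals of level $p$, since integration raises this count by at most one.

Let $V\subset S$ be defined by equations $d_{r+1,j}=0$ for $j\in A'$ and $d_{rj}=0$ for $j\in A$. We call $V$ a *face space*. The span of any face of an admissible cone is of this form.

Every face space is spanned by the top level of a tower. To see this, group the indices $r+1,\dots,m$ into *blocks*, joining $j-1$ and $j$ when $j\in A'$. If $r+1<k$, delete the B-splines $B_{j,k-r-1}$ with $j\in A'$. Level $k-r$ then consists of the sums of the $B_{j,k-r}$ over the blocks. If $r+1=k$, take these sums as level 1. Now delete the sums whose block meets $A$, and make no further deletion. By (5.1), level $k$ spans $V$. Denote it by $N_0,\dots,N_q$, and put
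$$E_i=E(N_i),\qquad H_i=|E_i|\ge h.$$

We may assume that each $E_i$ contains at most $C$ cells. First delete every member of a lower level that is not an ancestor of some $N_i$. The parents of a surviving member remain consecutive, so the top level is unchanged. Then merge each run of deleted cells into one cell. At most $2k-1$ intervals $E_j$ share a cell with $E_i$, and each $N_j$ has at most $2^{k-1}$ ancestors in level 1. Since no two deleted cells are adjacent, the claim follows.

Let $J_i$ be a longest cell in $E_i$. Then $|J_i|\ge cH_i$.

**Lemma 2.** *If $s=\sum c_iN_i$, then $|c_i|\le CH_i^{-1}\int_{J_i}|s|$.*

*Proof.* Fix $x$ in the interior of $J_i$, and put $H=H_i$ and $M=H^{-1}\int_{J_i}|s|$. Since $s$ is a polynomial on $J_i$, we have $|s^{(k-p)}(x)|\le CH^{p-k}M$.

Expand $v=s^{(k-p)}$ in level $p$; deleted members have coefficient zero. A cut of that level into an initial and a final part gives a decomposition $v=v_-+v_+$. The *size* of the cut is
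$$\max\Big\{\sup_{[0,x]}|v_+|,\ \sup_{[x,1]}|v_-|\Big\}.$$
We claim that if $G$ is in level $p$ and $J_i\subset E(G)\subset E_i$, then its coefficient and the sizes of its two adjacent cuts are at most $CH^{p-k}M$ in absolute value. This is clear for $p=1$.

Let $G_l$ be such a member of level $p+1$. Write $u=s^{(k-p-1)}=\sum b_aG_a$, and cut $v=u'$ between $g_l$ and $g_{l+1}$. If $J_i$ lies in $E(g_l)$ or $E(g_{l+1})$, the size $e$ of this cut is at most $CH^{p-k}M$ by induction. Otherwise $J_i$ lies between these intervals and $e=0$. From (5.1),
$$u(x)=b_l+\int_0^xv_+-\int_x^1v_-,$$
$$\sum_{a>l}b_aG_a(z)=b_lF[g_{l+1}](z)+\int_0^zv_+,\qquad \sum_{a<l}b_aG_a(z)=b_l\big(1-F[g_l](z)\big)-\int_z^1v_-.$$
The function $v_+$ vanishes to the left of $E_i$, and $v_-$ vanishes to its right. Hence $|b_l|\le|u(x)|+He$, and both cuts adjacent to $G_l$ have size at most $2|b_l|+He$. This proves the claim, and $p=k$ gives the lemma. □

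We say that $u$ *fits* in $(g_1,\dots,g_q)$ at position $l$ if $(g_1,\dots,g_l,u,g_{l+1},\dots,g_q)$ is TP. By linearity of determinants, the functions that fit at a given position form a convex cone.

**Lemma 3.** *Let $g$ be the retained part of level $p$, let $G_l$ be in level $p+1$, and let $J$ be a cell in $E(G_l)$. Then $G_l=u_1+u_2$, where both terms fit in $g$ at position $l$. Moreover, on $J$, the term $u_1$ is a polynomial of degree $p$ with $|u_1^{(p)}|\ge|E(G_l)|^{-p}$.*

*Proof.* At each step it suffices to treat the case where nothing is deleted from level $p$. Indeed, after deletions $G_l$ is a sum of consecutive members of the sequence obtained without them. Their intervals have union $E(G_l)$, and a function that fits at one of their positions fits in $g$ at position $l$.

For $p=1$, $G_l$ is a hat function. Take $u_1=G_l\mathbf 1_J$. The increasing half of the hat fits just after the indicator of its cell, and the decreasing half fits just before the indicator of its cell. The claim follows.

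Assume the result for level $p+1$, denoted by $G=(G_0,\dots,G_q)$. If $u$ fits in $g$ at position $a$ and has positive integral, put
$$u^-=F[g_a]-F[u],\qquad u^+=F[u]-F[g_{a+1}].$$
By Lemma 1, replacing $G_a$ with the pair $(u^-,u^+)$ gives a TP sequence. Since $u^-+u^+=G_a$, (T1) shows that $u^-$ fits in $G$ just before $G_a$, and that $u^+$ fits just after it.

The member of level $p+2$ with parents $G_{l-1},G_l$ equals $G_{l-1}^++G_l^-$, where a term is omitted if its parent is missing. Both terms fit between the parents. A cell $J$ in its interval lies in $E(G_{l-1})$ or $E(G_l)$, and by symmetry we assume the latter.

Write $G_l=u_1+u_2$ by induction, and let $\theta=\int u_1/\int G_l$. Then
$$G_l^-=\theta u_1^-+(1-\theta)u_2^-,$$
the last term being absent if $\theta=1$. Take $\theta u_1^-$ as the new first term. Since $g_l$ has degree less than $p$ on $J$, the derivative of order $p+1$ of this term is $-u_1^{(p)}/\int G_l$ there. The bound $\int G_l\le|E(G_l)|$ completes the induction. □

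Following the scheme of [22], we now look for a bounded spline with large alternating moments. We obtain it from an ordered integral of a determinant, of the type studied in [9].

**Lemma 4.** *There is $\varphi\in V$ with $\|\varphi\|_\infty\le1$ and $(-1)^i\int\varphi N_i\ge cH_i$ for all $i$.*

*Proof.* Let $(g_1,\dots,g_q)$ be the retained part of level $k-1$. If $q=0$, take $\varphi=1$. Otherwise let $D(z)=\det(g_l(z_b))$ and $\Sigma_q=\{0<z_1<\dots<z_q<1\}$. We have $D\ge0$ on $\Sigma_q$, and $Z=\int_{\Sigma_q}D>0$ by linear independence. Define
$$\varphi(x)=\frac1Z\int_{\Sigma_q}D(z)(-1)^{\#\{b:z_b<x\}}\,dz.$$
Clearly $|\varphi|\le1$. The sign in the integral equals $1+2\sum_b(-1)^b\mathbf 1\{z_b<x\}$. By antisymmetry of $D$,
$$\varphi(x)=1-\frac2Z\int_0^x\int_{\Sigma_{q-1}}D(\xi,z')\,dz'\,d\xi .$$
The inner integral is a linear combination of the $g_l(\xi)$, so $\varphi\in V$ by (5.1).

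Let $u$ fit at position $i$. Let $I_u\ge0$ be the integral over $\Sigma_{q+1}$ of the determinant of the enlarged sequence. Expansion along the row of $u$ gives
$$I_u=(-1)^iZ\int u\varphi. \tag{5.2}$$
We may also integrate first in any one of the $q+1$ ordered variables, and expand along its column. With $z_0=0$ and $z_{q+1}=1$, this gives, for **each** $b=0,\dots,q$,
$$I_u=\int_{\Sigma_q}\int_{z_b}^{z_{b+1}}|D(z)u(x)-g_z(x)|\,dx\,dz, \tag{5.3}$$
where $g_z$ is a linear combination of the $g_l$ that does not depend on $b$.

If $D(z)>0$, then $z_b\in E(g_b)$ for all $b$ by (T3), and so $[z_b,z_{b+1}]\subset E_b$. Up to a null set, $J_i$ is therefore covered by the intervals $[z_b,z_{b+1}]$ for which $J_i\subset E_b$. There are at most $k$ such $b$. Summing (5.3) over them gives
$$kI_u\ge Z\min_{\deg P\le k-2}\int_{J_i}|u-P|.$$

Apply Lemma 3 to $N_i$ and $J_i$. For $u=u_1$, scaling shows that the minimum is at least $c|J_i|^kH_i^{1-k}\ge cH_i$. For $u=u_2$, we have $I_u\ge0$. Adding the two identities (5.2) proves the lemma. □

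### 5.2. The dual basis

**Lemma 5.** *Assume (3.2) with $\eta$ small enough. Then $\|\cdot\|_n$ and $\|\cdot\|_2$ are equivalent on $S$, with constants depending only on $k$ and $w$. In every face space, the basis $(N_i^*)$ dual to $(N_i)$ for $\langle\cdot,\cdot\rangle_n$ satisfies, for all $x$,*
$$\sum_iH_i|N_i^*(x)|\le C,\qquad \big(H_i+\operatorname{dist}(x,E_i)\big)|N_i^*(x)|\le C. \tag{5.4}$$

*Proof.* Let $(a^0_{ij})$ be the inverse of $(\int N_iN_j)$. By (T1) and (T2), $(-1)^{i+j}a^0_{ij}\ge0$. The $i$th coefficient of $\varphi$ is $\sum_ja^0_{ij}\int\varphi N_j$, and by Lemma 4 all terms of this sum have the same sign. Lemmas 2 and 4 thus give $\sum_j|a^0_{ij}|H_j\le C$. Equivalently, for $s=\sum c_iN_i$,
$$\max_i|c_i|\le C\max_jH_j^{-1}\Big|\int sN_j\Big|. \tag{5.5}$$

Integrate by parts on each knot interval, and use (3.2) and the equivalence of norms on polynomials. This gives
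$$\Big|\langle s,v\rangle_n-\int svw\Big|\le C\eta\int|sv|\qquad(s,v\in S).$$
For small $\eta$, the asserted equivalence of norms follows. So do the bounds $\|N_j\|_n^2\le\langle1,N_j\rangle_n\le CH_j$.

Put $M=\max_j|\langle s,N_j\rangle_n|/H_j$. By Lemma 2,
$$\|s\|_2^2\le C\sum_jc_j\langle s,N_j\rangle_n\le CM\sum_j|c_j|H_j\le CM\|s\|_2.$$
Hence the terms of (5.5) with $H_j>\delta$ are at most $CM/\delta$. Those with $H_j\le\delta$ are at most $CM+C(\eta+o_\delta)\|s\|_\infty$, where $o_\delta$ is the modulus of continuity of $w$ at $\delta$. Since $\|s\|_\infty\le\max|c_i|$, we can choose $\delta$ and $\eta$, depending only on $k$ and $w$, so that $\max|c_i|\le CM$. Thus the inverse $(a_{ij})$ of $(\langle N_i,N_j\rangle_n)$ satisfies
$$\sum_j|a_{ij}|H_j\le C. \tag{5.6}$$
As $N_j^*=\sum_ia_{ij}N_i$, the first bound in (5.4) follows.

The matrix $(|a_{ij}|)$ is TP by (T1) and (T2). For $l$ between $i$ and $j$, this gives $|a_{ij}|a_{ll}\le|a_{il}||a_{lj}|$. Now $a_{ll}\ge\|N_l\|_n^{-2}\ge c/H_l$, while $|a_{lj}|\le C/H_l$ by (5.6) and symmetry. Therefore $|a_{ij}|\le C|a_{il}|$.

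Multiply by $H_l$ and sum over $l$ from $i$ to $j$ inclusive. By (5.6), $|a_{ij}|$ times the length of the convex hull of $E_i\cup E_j$ is at most $C$. Since $N_i(x)\ne0$ implies $x\in E_i$, the second bound follows. □

For $u\in\mathbb R^n$ we have $P_Vu=\sum_j\langle u,N_j\rangle_nN_j^*$. Hence
$$\|P_Vu\|_\infty\le C\max_j\frac{|\langle u,N_j\rangle_n|}{H_j}\le C\max_i|u_i|. \tag{5.7}$$
The map $P_{\mathcal C}$ is continuous and piecewise linear, and its pieces are the projections on the spans of the faces. Applying (5.7) along a segment, as in [27, 12], we obtain
$$\|P_{\mathcal C}u-P_{\mathcal C}u'\|_\infty\le C\max_i|u_i-u_i'|. \tag{5.8}$$
Note also that $P_{\mathcal C}=P_{\mathcal C}P_S$.

### 5.3. Approximate complementarity

Write $\mathcal C=\{s:\ell_\mu(s)\ge0,\ \mu\in\mathcal F\}$, keeping only the inequalities that define facets. Each $\ell_\mu$ is $\pm d_{rj}$ or $\pm d_{r+1,j}$ for some $j$, and we put $\tau_\mu=t_j$. Define $e_\mu\in S$ by $\ell_\mu=\langle e_\mu,\cdot\rangle_n$.

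For $A\subset\mathcal F$, let $P_A$ be the projection on the face space $\bigcap_{\mu\in A}\ker\ell_\mu$. Put
$$\psi_{\mu,A}=P_Ae_\mu/\|P_Ae_\mu\|_n,$$
with $\psi_{\mu,A}=0$ if $P_Ae_\mu=0$.

**Lemma 6.** *For every $A$ and $x$,*
$$\sum_{\mu\in\mathcal F}(h+|x-\tau_\mu|)\,\psi_{\mu,A}(x)^2\le CL.$$

*Proof.* Let $(N_i)$ be the basis of this face space. Call $\mu$ and $i$ *linked* if $\ell_\mu(N_i)\ne0$.

A B-spline coefficient is determined by the spline on any one knot interval of the corresponding support, and $d_{kj}$ is a jump at $t_j$. Hence $\tau_\mu\in E_i$ when $\mu$ and $i$ are linked. In particular, each $\mu$ is linked to at most $2k$ indices $i$.

We claim that each $i$ is linked to at most $CL$ facets. The derivative $N_i^{(r)}$ is a combination of at most $2^r$ ancestors in level $k-r$. So the sequence $j\mapsto d_{rj}(N_i)$ is constant on blocks and vanishes outside at most $2^r$ blocks. Consequently, at most $2^{r+1}$ of the $d_{r+1,j}(N_i)$ are nonzero.

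It remains to show that a block carries at most $2L$ facets of order $r$. This is clear for a block with one index. A localized constraint of order $r+1$ on the indices $[j_1,j_2]$ makes $j\mapsto d_{rj}(s)$ monotone on $[j_1-1,j_2]$, in the same direction for all $s\in\mathcal C$. If $d_{rj}\ge d_{rj'}\ge0$ on $\mathcal C$ with $j\ne j'$, then $\mathcal C\cap\ker d_{rj}$ has codimension at least two and is not a facet. The same holds with the signs reversed. Such a range therefore carries at most one facet of each sign. A block with several indices is covered by at most $L$ such ranges, which proves the claim.

Now expand $\psi_{\mu,A}=\sum_i\langle\psi_{\mu,A},N_i\rangle_nN_i^*$. Only linked indices contribute, and their coefficients are at most $\|N_i\|_n\le CH_i^{1/2}$ in absolute value. For these indices, $h+|x-\tau_\mu|\le2H_i+\operatorname{dist}(x,E_i)$. The second bound in (5.4) gives
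$$(h+|x-\tau_\mu|)\psi_{\mu,A}(x)^2\le C\sum_{i\text{ linked to }\mu}H_i|N_i^*(x)|.$$
Sum over $\mu$, and use the claim and the first bound in (5.4). □

**Lemma 7.** *Let $\epsilon>0$ and $u=\sum_\mu\kappa_\mu e_\mu$. If $\kappa_\mu\ell_\mu(u)\le\epsilon^2$ for every $\mu$, then*
$$\|u\|_\infty\le C\epsilon\sqrt{L\log m/h}.$$

*Proof.* For each $\mu$, choose $\rho_\mu>0$ such that
$$\xi_\mu=\rho_\mu^{-1/2}\kappa_\mu+\rho_\mu^{1/2}\ell_\mu(u)\quad\text{satisfies}\quad|\xi_\mu|\le2\epsilon.$$
If $\kappa_\mu\ell_\mu(u)\ne0$, the choice $\rho_\mu=|\kappa_\mu/\ell_\mu(u)|$ works. Otherwise take $\rho_\mu$ sufficiently large or small. Let $W=(I+\sum_\mu\rho_\mu e_\mu\otimes e_\mu)^{-1}$, acting on $(S,\langle\cdot,\cdot\rangle_n)$. Then
$$u=\sum_\mu\xi_\mu\rho_\mu^{1/2}\,We_\mu. \tag{5.9}$$

The operator $W$ is an average of the projections $P_A$, by a classical property of weighted least squares [3]. Here is a short derivation. Let $\pi(A)$ be the probability on subsets of $\mathcal F$ proportional to
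$$\prod_{\mu\in A}\rho_\mu\ \det\big(\langle e_\mu,e_{\mu'}\rangle_n\big)_{\mu,\mu'\in A}.$$
By the Cauchy-Binet formula, the normalizing constant is $\det W^{-1}$. Adjoining a vector $v$ multiplies the Gram determinant of $A$ by $\|P_Av\|_n^2$. Hence
$$1+\langle v,Wv\rangle_n=\frac{\det(W^{-1}+v\otimes v)}{\det W^{-1}}=1+\sum_A\pi(A)\|P_Av\|_n^2,$$
and so $W=\sum_A\pi(A)P_A$.

Since $W\le(I+\rho_\mu e_\mu\otimes e_\mu)^{-1}$, we have
$$\rho_\mu\sum_A\pi(A)\|P_Ae_\mu\|_n^2=\rho_\mu\langle e_\mu,We_\mu\rangle_n\le1.$$
The Cauchy-Schwarz inequality then gives
$$\rho_\mu\,(We_\mu)(x)^2\le\sum_A\pi(A)\psi_{\mu,A}(x)^2.$$
Apply the Cauchy-Schwarz inequality to (5.9) and use Lemma 6:
$$u(x)^2\le4\epsilon^2\,CL\sum_\mu\frac1{h+|x-\tau_\mu|}.$$
Distinct knots are at least $h$ apart, and each equals $\tau_\mu$ for at most $2k$ facets. The last sum is therefore at most $Ch^{-1}\log m$. □

### 5.4. Proof of Theorem 1

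Define $R:S\to S$ by $\langle Rs,v\rangle_n=\beta(s)'\Omega\beta(v)/n$. By (5.7) and Lemma 2, both applied with $V=S$,
$$\|Rs\|_\infty\le\frac{C\omega}{nh}\|s\|_\infty. \tag{5.10}$$
The posterior density on $\mathcal C$ is proportional to $e^{-U}$, where
$$U(s)=\frac n{2\sigma^2}\big(\|y-s\|_n^2+\langle Rs,s\rangle_n\big).$$
The variational inequality for its minimizer reads $\tilde f=P_{\mathcal C}(y-R\tilde f)$.

Let $p_\mu$ be the posterior density of $\ell_\mu(f)$ on $[0,\infty)$, defined by integration over the level sets of $\ell_\mu$. Apply the divergence theorem to $e^{-U}$ on $\mathcal C$. The facet $\mu$ has inner normal $e_\mu/\|e_\mu\|_n$, so the posterior expectation of $\nabla U$ is $\sum_\mu p_\mu(0)e_\mu$. Since $\nabla U$ is affine, this means
$$\bar f-(P_Sy-R\bar f)=\sum_\mu\bar\lambda_\mu e_\mu,\qquad \bar\lambda_\mu=\frac{\sigma^2}np_\mu(0)\ge0.$$

The density $p_\mu$ is log-concave, so $p_\mu(0)p_\mu(a+b)\le p_\mu(a)p_\mu(b)$ for $a,b\ge0$. Integration in $a$ and $b$ gives $p_\mu(0)\ell_\mu(\bar f)\le1$. Thus
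$$\bar\lambda_\mu\ell_\mu(\bar f)\le\sigma^2/n. \tag{5.11}$$

Let $g=P_{\mathcal C}(y-R\bar f)$. The Karush-Kuhn-Tucker conditions give
$$g-(P_Sy-R\bar f)=\sum_\mu\lambda_\mu e_\mu,\qquad\lambda_\mu\ge0,\qquad\lambda_\mu\ell_\mu(g)=0.$$
Hence $\bar f-g=\sum_\mu(\bar\lambda_\mu-\lambda_\mu)e_\mu$. As $\bar f$ and $g$ belong to $\mathcal C$, (5.11) implies
$$(\bar\lambda_\mu-\lambda_\mu)\,\ell_\mu(\bar f-g)\le\bar\lambda_\mu\ell_\mu(\bar f)\le\sigma^2/n.$$
Lemma 7 yields $\|\bar f-g\|_\infty\le C\sigma\{L\log m/(nh)\}^{1/2}$. By (5.8) and (5.10),
$$\|g-\tilde f\|_\infty\le\frac{C\omega}{nh}\|\bar f-\tilde f\|_\infty\le\frac12\|\bar f-\tilde f\|_\infty$$
when $C_0$ is large. This proves (4.1).

By Lemmas 2 and 5, $|\beta_j(s)|\le Ch^{-1/2}\|s\|_n$, and therefore $|s(x)|\le Ch^{-1/2}\|s\|_n$. Let $\ell$ be any of these coefficient or evaluation functionals. We have $\nabla^2U\ge(n/\sigma^2)I$, and this remains true after adding a linear function to $U$. The Brascamp-Lieb inequality thus bounds the second derivative of the log-Laplace transform of $\ell(f)$, which gives
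$$\mathbb E\big[e^{\theta\ell(f-\bar f)}\mid y,\sigma^2,t\big]\le\exp\{C\theta^2\sigma^2/(nh)\}\qquad(\theta\in\mathbb R). \tag{5.12}$$
Since $\|s\|_\infty\le\max_j|\beta_j(s)|$, a union bound over the $m$ coefficients, together with (4.1), proves (4.2). □

### 5.5. Proof of Theorem 2

In this proof, $M$ denotes constants with the dependence stated in the theorem. With probability at least $1-Mn^{-2}$, we have $\sum y_i^2\le Mn$ and, for every interval $I$,
$$\Big|Q_n(I)-\int_Iw\Big|\le C\sqrt{\frac{|I|\log n}n}+C\frac{\log n}n,\qquad\Big|\sum_{x_i\in I}\varepsilon_i\Big|\le C\sigma_0\sqrt{nQ_n(I)\log n}. \tag{5.13}$$
The first bound follows from Bernstein's inequality for intervals with endpoints in $n^{-1}\mathbb Z$, and then by bracketing. The second is a Gaussian union bound over at most $n^2$ sets of indices.

The rest of the proof is deterministic on this event. For $c_0$ and $n$ large, the condition $h\ge c_0\log n/n$ implies (3.2), $nh\ge C_0\omega$ and $m\le n/2$.

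For $g\in\mathcal C$ we have $P_{\mathcal C}g=g$. So (5.8) gives $\|f^*-g\|_\infty\le C\|f_0-g\|_\infty$, and the bound on $\|f^*-f_0\|_\infty$ follows.

Each $B_j$ is bounded by 1 and has total variation at most 2. Summation by parts and (5.13) give $|\langle\varepsilon,B_j\rangle_n|\le C\sigma_0\{(t_{j+k}-t_j)\log n/n\}^{1/2}$. By (5.7) and (5.8),
$$\|\hat f-f^*\|_\infty\le C\|P_S\varepsilon\|_\infty\le C\sigma_0\sqrt{\frac{\log n}{nh}}. \tag{5.14}$$
In particular, $\|\hat f\|_\infty\le M$. The identity $\tilde f=P_{\mathcal C}(y-R\tilde f)$, with (5.8) and (5.10), then gives $\|\tilde f-\hat f\|_\infty\le M/(nh)$. For fixed $\sigma$, Theorem 1 with $z=2\log n$ completes the proof.

Suppose now that $\sigma^2\sim IG(a_0,b_0)$. Let $Q(\beta)=n\|y-f\|_n^2+\beta'\Omega\beta$, and let $Q_0\le\sum y_i^2$ be its minimum over the cone. Put
$$I(v)=\int_{\mathcal C}\exp\Big(-\frac{Q(\beta)-Q_0}{2v}\Big)d\beta .$$
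Contract $\mathcal C$ by a factor $\theta\in(0,1)$ about the minimizer. Convexity of $Q$ gives $I(\theta v)\ge\theta^mI(v)$, so $v^{-m}I(v)$ is nonincreasing.

The posterior density of $v=\sigma^2$ is proportional to this function times the density of
$$IG\big(a_0+(n-m)/2,\ b_0+Q_0/2\big).$$
The posterior is therefore stochastically smaller than this inverse gamma law. As $m\le n/2$ and $Q_0\le Mn$, we obtain $\mathbb E[\sigma\mid y,t]\le M$ and $\Pi(\sigma>M\mid y,t)\le n^{-2}$. Integrating (4.1) and (4.2) in $\sigma$ finishes the proof. □

### 5.6. Proof of Corollary 1

For deterministic $\nu$, apply Theorem 2 and the Borel-Cantelli lemma.

For $\hat\nu$, let $\nu_*$ be the smallest power of two with $A\nu_*^{-\alpha}\le v(\nu_*)$. Then $v(\nu_*)\asymp(\log n/n)^{\alpha/(2\alpha+1)}$. By (4.3) and (5.14), there is $C'=C'(k,w,\sigma_0)$ such that $\|\hat f_\nu-f_0\|_\infty\le C'v(\nu)$ for all candidates $\nu\ge\nu_*$. If $K\ge2C'$, it follows that $\hat\nu\le\nu_*$ and
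$$\|\hat f_{\hat\nu}-f_0\|_\infty\le(K+C')v(\nu_*).$$
Since $\hat f_{\hat\nu}\in\mathcal C_{\hat\nu}$, both error terms of Theorem 2 at $\hat\nu$ are $O(v(\nu_*))$.

In case (a), the Schoenberg spline $\sum_jf_0(t_j^*)B_j$ belongs to $\mathcal C_\nu$. This operator is positive and reproduces linear functions, and $|t_j^*-x|\le k/\nu$ whenever $B_j(x)\ne0$. Taylor's formula gives (4.3).

In cases (b) and (c), the constrained derivative is piecewise linear and its coefficients are its values at the knots. So $\mathcal C_\nu$ consists of all nondecreasing quadratic splines, respectively all convex cubic splines. The theorems of DeVore [10] and Beatson [2] state that a nondecreasing, respectively convex, $f_0\in C^j$ with $j<k$ is approximated by a spline of order $k$ with the same shape and mesh $1/\nu$. The error is at most $C\nu^{-j}$ times the modulus of continuity of $f_0^{(j)}$ at $1/\nu$. This gives (4.3). □

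### 5.7. Proof of Theorem 3

We work on the event used in Section 5.5, and constants may depend on all the fixed parameters. Here $m=\nu+k-1$, $\log n\asymp\log\nu$ and $f^*=f_0$. Put
$$\theta_j=(\beta_j-f_0)/\delta_n,\qquad g=\sum_j\theta_jB_j,\qquad |\theta|_\infty=\max_j|\theta_j|.$$
Since $g$ is nondecreasing with $g(0)=\theta_1$ and $g(1)=\theta_m$, we have $|\theta|_\infty=\|g\|_\infty$. On $\{\theta_1\le\dots\le\theta_m\}$, the log posterior density is, up to a constant,
$$-\frac\nu2\|g\|_n^2+\frac{\sqrt{n\nu}}{\sigma_0}\langle\varepsilon,g\rangle_n-\frac{\beta'\Omega\beta}{2\sigma_0^2}.$$

On $[t_j,t_{j+1})$, $g$ lies between $\theta_{j-k+1}$ and $\theta_j$. A telescoping sum gives
$$\Big|\nu\int g^2-\sum_j\theta_j^2\Big|\le C|\theta|_\infty^2.$$
Summation by parts and (5.13) give
$$\nu\Big|\|g\|_n^2-\int g^2\Big|\le C\sqrt{\nu\log n}\,|\theta|_\infty^2,\qquad\sqrt{n\nu}\,|\langle\varepsilon,g\rangle_n|\le C\sqrt{\nu\log n}\,|\theta|_\infty.$$
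The term $\beta'\Omega\beta$ differs from its value at $\theta=0$ by at most $Cm\delta_n(1+|\theta|_\infty^2)$, and $\delta_n\le C\nu^{-a/2}$.

Let $\mathbb P_m$ be the law of the order statistics of $m$ independent standard normal variables. By the preceding bounds, the posterior has a density proportional to $e^{\Lambda}$ with respect to $\mathbb P_m$, where
$$|\Lambda(\theta)|\le C\nu^{1-a/2}(1+|\theta|_\infty^2).$$
Jensen's inequality gives $\int e^\Lambda d\mathbb P_m\ge\exp(-C\nu^{1-a/2}\log\nu)$. By Theorem 2, $|\theta|_\infty\le C\sqrt{\log\nu}$ with posterior probability at least $1-1/n$. Hence, for every Borel set $B$,
$$\Pi(\theta\in B\mid y)\le n^{-1}+\exp\big(C\nu^{1-a/2}\log\nu\big)\,\mathbb P_m(B). \tag{5.15}$$

The value $g(x)$ lies between two order statistics of rank $mx+O(1)$. Hoeffding's inequality gives $\mathbb P_m(|g(x)-\Phi^{-1}(x)|>\epsilon)\le2e^{-cm}$ for large $m$. Together with (5.15), this proves (i).

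Next let $z=\{(a/2)\log\nu\}^{1/2}$. Then
$$\mathbb P_m(\theta_m\le z)=\Phi(z)^m\le\exp\big(-c\nu^{1-a/4}/\sqrt{\log\nu}\big).$$
By (5.15), the posterior median of $g(1)=\theta_m$ exceeds $z$ for large $n$. By (5.12), its posterior variance is bounded. The posterior mean $\bar g$ therefore satisfies $\bar g(1)\ge z-C$, which is the first bound in (ii).

Finally, $\bar g$ is continuous and nondecreasing, and $\|\bar g\|_\infty\le C\sqrt{\log\nu}$ by Theorem 2. Choose at most $C\sqrt{\log\nu}$ points $z_b$, including 0 and 1, such that $\bar g$ increases by at most 1 between consecutive points. Since $g$ is also nondecreasing,
$$\|g-\bar g\|_\infty\le1+\max_b|g(z_b)-\bar g(z_b)|.$$
A union bound based on (5.12) gives $\zeta_n\le C\delta_n\sqrt{\log\log\nu}$. The statements on coverage follow from (i) and (ii). □

## 6. Discussion

Under the conditions of Corollary 1, truncating a Gaussian spline prior costs at most a constant factor in the supremum norm rate, even where the constraints are active. Theorem 3 shows that the displacement caused by truncation can nevertheless be much larger than the spread of the posterior. The radius of a confidence band should therefore not be read from that spread alone. By Theorem 2, a band around the posterior mean with radius a large multiple of $\{\log n/(nh)\}^{1/2}$ has coverage tending to one, provided that the approximation error is at most of that order.

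Several questions remain. The bounds are conditional on the knots and simultaneous in them, and adaptation is obtained by Lepski's rule. We have not shown that the Poisson prior of [11] selects knots that are optimal for the supremum norm. Unimodality with an unknown modal vertex gives a mixture of admissible cones; our results apply to each component but say nothing about the mixture weights. Positivity constraints, and combinations of constraints whose orders differ by two or more, are not covered.
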